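\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}_{\theta_0}}
\newcommand{\Jmax}{\mathcal{J}^{\max,\alpha}_{\theta_0}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ind}{\mathbf{1}}

\title{Symmetry breaks exactly once: the critical privacy level and the number of outputs of efficient locally private mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
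\maketitle

\begin{abstract}
\noindent
Amorino and Gloter obtained a closed form for the maximal Fisher information under $\alpha$-local differential privacy, assuming that the optimal staircase measure is symmetric. We determine when this assumption holds. Every regular one-parameter model has a critical level $\alpha_*\in(\log 2,\infty]$ below which all optimal measures are symmetric and above which none is. The closed form is valid if and only if $\alpha\le\alpha_*$, and the constant $\log 2$ is sharp.

We then determine, to within one symbol and for every $\alpha$, how many outputs an exactly optimal mechanism may need. In the worst case over all models this number is $(\pi^2e^\alpha)^{1/3}+O(1)$. For a fixed model, the number needed is not always monotone in $\alpha$. When the score has an even log-concave density, it increases one unit at a time, and we identify all optimal measures at every privacy level. For the Gaussian mean, the sign mechanism is optimal exactly up to a level $\alpha_*\in(2.001,2.009)$.

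\medskip\noindent
\textit{Keywords: local differential privacy, Fisher information, staircase mechanism, symmetry breaking, quantization}

\medskip\noindent
\textit{MSC2020 subject classifications: Primary 62F12; secondary 62B15, 68P27}
\end{abstract}

\tableofcontents

\section{Introduction}

Much of the data used in statistics is supplied by people who do not wish to disclose it. Differential privacy \cite{DMNS} gives them a quantitative guarantee. In its local version, every record is randomized by its owner, and a parameter $\alpha>0$ limits how much the law of the released value may depend on the record. Small values of $\alpha$ give strong protection and leave little information to the statistician. The resulting loss in minimax rates was studied in \cite{DJW}.

For regular parametric models one can ask for more than rates. Upper bounds on the Fisher information of the released data were given in \cite{BCO}, and the local minimax risk was characterized up to constants in \cite{DR}. Steinberger \cite{Ste} showed that, for a real parameter and under regularity conditions, the best asymptotic variance is the inverse of the largest Fisher information that a private mechanism can retain. Efficiency thus becomes a problem of mechanism design.

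On finite alphabets, Kairouz, Oh and Viswanath \cite{KOV} reduced problems of this kind to staircase mechanisms, with no more outputs than inputs. For some criteria one can further restrict to randomized response applied to a partition into intervals. This was proved by B.~Ghazi et al.\ \cite{RRbins} for the expected loss of a privatized real label, and by E.~Ghazi, Nasser, Calmon and Issa \cite{SPR} for $f$-divergences between two hypotheses. General decision problems and several hypotheses are treated in \cite{NPL,Ravi}. On continuous spaces, Kalinin and Steinberger \cite{KS} proved that the sign mechanism is optimal for a Gaussian mean when $\alpha\le1.04$, and the computations in \cite{Ste} suggest that it is still optimal at $\alpha=2$. Amorino and Gloter \cite{AG25} represented continuous staircase mechanisms by measures on the set of functions with values in $\{1,e^\alpha\}$, and proved that an optimal measure exists.

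Our starting point is the main theorem of their subsequent paper \cite{AG26}. It states that if the optimal measure is invariant under the exchange of $1$ and $e^\alpha$, then the maximal information has a closed form and two outputs suffice. The hypothesis concerns the unknown optimizer, and the theorem does not say when it is satisfied. Nor does it say how many outputs are needed when it fails.

We answer both questions. Our first result, Theorem~\ref{thm:once}, shows that in every regular model the privacy levels with a symmetric optimum form an interval starting at $0$. Its endpoint $\alpha_*$, when finite, is the unique level at which randomized response with three cells ties with randomized response with two. It always exceeds $\log2$. The main difficulty is to prove that symmetry is never restored once it is lost. No general monotonicity principle gives this: we exhibit a model which needs four outputs at one level and only three at a larger one.

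Our second result, Theorem~\ref{thm:size}, gives an explicit integer $N(\alpha)=(\pi^2e^\alpha)^{1/3}+O(1)$ such that $N(\alpha)$ outputs suffice in every model, while some model needs $N(\alpha)-1$. The bounds of \cite{KOV,SPR} on the number of outputs equal the size of the input alphabet. Ours involves neither the sample space nor the tails of the score. Finally, Theorem~\ref{thm:logconc} describes all optimal measures, for all $\alpha$, when the score has an even log-concave density. As in \cite{AG26}, optimality is understood for a real parameter at a fixed value $\theta_0$.

Section~\ref{s:pb} introduces the notation. Section~\ref{s:main} states the results, first on symmetry, then on asymmetric optima and their number of outputs, and last on log-concave scores. All proofs are in Section~\ref{s:proofs}.

\section{Problem formulation}\label{s:pb}

The private variable $X$ takes values in an open set $\cX\subset\R^d$. The public variable $Z$ is drawn from a Markov kernel $q(X,\cdot)$ with an arbitrary measurable output space. The kernel is $\alpha$-locally differentially private, written $q\in\mathcal Q_\alpha$, if
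\[
q(x,C)\le e^\alpha q(x',C)\qquad\text{for all }x,x'\in\cX\text{ and all measurable }C.
\]
Throughout, $\alpha>0$ and $\lambda:=e^\alpha-1$.

\subsection{The staircase mechanism}

We use the framework of \cite{AG25,AG26}. Let $\cE$ be the set of functions
\[
r_A:=1+\lambda\ind_A,\qquad A\subset\cX\text{ measurable},
\]
taken up to null sets, with the Borel $\sigma$-field of the weak-$\star$ topology. There is a jointly measurable map $(x,r)\mapsto e_x(r)\in\{1,e^\alpha\}$ such that, for each $r$, $e_x(r)=r(x)$ for almost every $x$. A Radon measure $\mu$ on $\cE$ is \emph{normalized} if $\int e_x(r)\mu(dr)=1$ for almost every $x$. It then defines the staircase mechanism $q^{(\mu)}(x,dr)=e_x(r)\mu(dr)$, which belongs to $\mathcal Q_\alpha$ after modification on a null set of inputs.

The map $T(r)=e^\alpha+1-r$ sends $r_A$ to $r_{A^c}$. A normalized measure is \emph{symmetric} if it is invariant under $T$. Since $r+T(r)=2+\lambda$, such a measure has mass $2/(2+\lambda)$.

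To a measurable partition $\cA=(A_1,\dots,A_k)$ of $\cX$, with empty cells allowed, we associate the normalized measure
\[
\mu_\cA:=\frac1{k+\lambda}\sum_{j=1}^k\delta_{r_{A_j}} .
\]
This is $k$-ary randomized response. The cell containing $X$ is reported with probability $e^\alpha/(k+\lambda)$, and each other cell with probability $1/(k+\lambda)$. Comparing masses shows that $\mu_\cA$ is symmetric if and only if $k=2$.

\subsection{Parametric models and Fisher information}

Let $\cP=(P_\theta)_{\theta\in\Theta}$, $\Theta\subset\R$, have Lebesgue densities $p_\theta$. The following is assumed in all our results.

\begin{ass}\label{ass}
The model is differentiable in quadratic mean at the interior point $\theta_0$, its score $s=s_{\theta_0}$ is not almost surely zero, and $p_{\theta_0}>0$ almost everywhere.
\end{ass}

Write $P=P_{\theta_0}$, $S=s(X)$ and $m(A)=\int_As\,dP$. Then $\E S=0$ and $0<\E S^2<\infty$. Positivity of $p_{\theta_0}$ serves only to identify elements of $\cE$ which agree $P$-almost surely. Every nondegenerate centered law with finite support is the law of a score: take $p_\theta=1+\theta s$ on $(0,1)$, with $s$ a step function and $\theta_0=0$.

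By \cite[Lemma 3.1]{Ste}, the public model $q\circ\cP$ is differentiable in quadratic mean with score $t(Z)=\E[S\mid Z]$. We study
\[
\Jmax:=\sup_{q\in\mathcal Q_\alpha}\cI(q\circ\cP),\qquad \cI(q\circ\cP)=\E[t(Z)^2].
\]
For a staircase mechanism, Bayes' formula gives
\begin{equation}\label{eq:i}
t(r_A)=\frac{\lambda m(A)}{1+\lambda P(A)},\qquad
\cI(q^{(\mu)}\circ\cP)=\int_\cE i\,d\mu,\qquad
i(r_A):=\frac{\lambda^2m(A)^2}{1+\lambda P(A)} .
\end{equation}
A normalized $\mu$ attaining $\Jmax$ is called a \emph{maximizer}. The best information of $k$-ary randomized response is
\[
J_k(\alpha):=\frac{W_k}{k+\lambda},\qquad W_k:=\sup_{(A_1,\dots,A_k)}\sum_{j=1}^ki(r_{A_j}).
\]
We have $0=W_1<W_2\le W_3\le\cdots$. By Lemma~\ref{l:code} below, the supremum is attained by cutting the range of the score at $k-1$ thresholds.

\section{Main results}\label{s:main}

Theorem 1 of \cite{AG26} states that, if a maximizer is symmetric, then $\Jmax=\frac{2}{e^\alpha+1}\max i^{(s)}$, where $i^{(s)}=(i+i\circ T)/2$. In our notation this conclusion reads\footnote{The expression for $i^{(s)}$ displayed in that theorem lacks a factor $e^\alpha+1$, which is present in its proof.}
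\begin{equation}\label{eq:closed}
\Jmax=J_2(\alpha)=\max_A\frac{\lambda^2m(A)^2}{(1+\lambda P(A))(1+\lambda P(A^c))}.
\end{equation}
We determine the exact range of validity of both the hypothesis and the conclusion.

\begin{thm}\label{thm:once}
There is $\alpha_*\in(\log2,\infty]$, depending only on the law of $S$, with the following properties.
\begin{enumerate}
\item If $\alpha<\alpha_*$, every maximizer is symmetric and \eqref{eq:closed} holds.
\item If $\alpha=\alpha_*$, symmetric and asymmetric maximizers both exist, and \eqref{eq:closed} holds.
\item If $\alpha>\alpha_*$, no maximizer is symmetric and $\Jmax\ge J_3(\alpha)>J_2(\alpha)$.
\end{enumerate}
If $S$ takes only two values, then $\alpha_*=\infty$. Otherwise $\alpha_*$ is finite and is the unique positive solution of $J_2(\alpha)=J_3(\alpha)$. Every value in $(\log2,\infty]$ is the critical level of some model.
\end{thm}

\begin{rem}
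The expansion in \cite[Proposition 2]{AG26} leaves room for a gain of order $\alpha^3$ from asymmetry. Theorem~\ref{thm:once} shows that the gain is zero on $(0,\log2]$ in every model, and that this interval cannot be enlarged.
\end{rem}

\subsection{Asymmetric maximizers}

To make statements about every maximizer we need to describe them all. Call a partition $\cA$ \emph{optimal} if $\mu_\cA$ is a maximizer. Let $\kappa(\alpha)$ be the least number of outputs of a mechanism in $\mathcal Q_\alpha$, staircase or not, which attains $\Jmax$.

\begin{prop}\label{p:all}
For every $\alpha>0$:
\begin{enumerate}
\item $\Jmax=\max_{k\ge2}J_k(\alpha)$;
\item $\kappa(\alpha)$ is the least $k$ attaining this maximum;
\item the maximizers are exactly the mixtures of measures $\mu_\cA$ with $\cA$ optimal.
\end{enumerate}
\end{prop}

\begin{rem}
We use Point 1 as a tool, and the principle behind it is not new. Since $\cI(q\circ\cP)=\E S^2-\E(S-t(Z))^2$, for a finitely supported score it is the optimality of randomized response on bins for the squared loss \cite{RRbins}; see also \cite[Corollary 3.2]{SPR}. We give a direct proof because we need arbitrary scores and, for Point 3, all the cases of equality.
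\end{rem}

\subsection{The number of outputs}

Let $K(\alpha)$ be the supremum of $\kappa(\alpha)$ over all models satisfying Assumption~\ref{ass}. By Theorem~\ref{thm:once} and Proposition~\ref{p:all}, $K(\alpha)=2$ if and only if $\alpha\le\log2$. To treat all levels, define
\[
L_k:=\frac{k}{4\sin^2(\pi/2k)}-k,\qquad N(\alpha):=\max\{k\ge3:\ L_k<e^\alpha-1\}.
\]
For $k\ge3$ the sequences $L_k/k$ and $L_k$ are increasing, with
\[
L_3=0,\qquad L_4=2\sqrt2,\qquad L_5=\tfrac52(1+\sqrt5),\qquad L_6=6(1+\sqrt3).
\]

\begin{thm}\label{thm:size}
Let $\alpha>0$.
\begin{enumerate}
\item In every model, $J_k(\alpha)<J_{k-1}(\alpha)$ for all $k>N(\alpha)$. Hence every optimal partition has at most $N(\alpha)$ cells, and
\[
\Jmax=\max_{2\le k\le N(\alpha)}J_k(\alpha).
\]
\item There is a model in which every optimal mechanism has at least $N(\alpha)-1$ outputs.
\end{enumerate}
Consequently
\[
K(\alpha)\in\{N(\alpha)-1,\,N(\alpha)\}\qquad\text{and}\qquad K(\alpha)=(\pi^2e^\alpha)^{1/3}+O(1).
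\]
\end{thm}

\begin{rem}
In every model, two bits per individual retain the maximal information when $\alpha\le2.2$, and three bits do so when $\alpha\le4$. Both alternatives for $K(\alpha)$ occur. Indeed $N(\alpha)=3$ for $\lambda\le2\sqrt2$, whereas $K(\alpha)$ passes from $2$ to $3$ at $\lambda=1$. We do not decide between the two alternatives for general $\alpha$.
\end{rem}

Theorem~\ref{thm:once} says that $\kappa$ never returns to the value $2$. This property already fails for the value $3$.

\begin{prop}\label{p:reentry}
There is a model with $\kappa(\log6)=4$ and $\kappa(\log8)=3$.
\end{prop}

\subsection{Log-concave scores and the Gaussian model}

A shape condition excludes this behavior. Suppose that $S$ has an even log-concave density $f$. This covers the Gaussian location model, and also the logistic location model, whose score is uniform. For $t_1<\dots<t_k$, set $b_j=(t_j+t_{j+1})/2$, $b_0=-\infty$, $b_k=\infty$, and consider the system
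\begin{equation}\label{eq:system}
t_j=\lambda\int_{b_{j-1}}^{b_j}(y-t_j)f(y)\,dy,\qquad j=1,\dots,k.
\end{equation}
We shall see that it has at most one solution. When a solution exists, let $\mu_k$ be the measure $\mu_\cA$ with cells $A_j=\{b_{j-1}<s\le b_j\}$.

\begin{thm}\label{thm:logconc}
Assume that $S$ has an even log-concave density. There is a sequence
\[
0=\alpha_1<\alpha_2=\alpha_*<\alpha_3<\cdots,\qquad \alpha_k\to\infty,
\]
such that the following holds for every $k\ge2$. If $\alpha_{k-1}<\alpha<\alpha_k$, then $\mu_k$ exists and is the unique maximizer. If $\alpha=\alpha_k$, the maximizers are the convex combinations of $\mu_k$ and $\mu_{k+1}$. The level $\alpha_k$ is the unique positive solution of $J_k(\alpha)=J_{k+1}(\alpha)$.
\end{thm}

Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and tail function. The next statement replaces the sufficient condition $\alpha\le1.04$ of \cite[Theorem 1]{KS} by a necessary and sufficient one.

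\begin{cor}\label{c:gauss}
In the model $\mathcal N(\theta,1)$, randomized response on the sign of $X-\theta_0$ is optimal, with information $\frac2\pi\tanh^2(\alpha/2)$, if and only if $\alpha\le\alpha_*$. Here $e^{\alpha_*}-1$ is the unique positive solution $\lambda$ of
\begin{equation}\label{eq:gauss}
\max_{b\ge0}\frac{\pi\varphi(b)^2}{1+\lambda\bar\Phi(b)}=\frac{3+\lambda}{(2+\lambda)^2},
\end{equation}
and $2.001<\alpha_*<2.009$.
\end{cor}

\begin{rem}
Under the hypothesis of Theorem~\ref{thm:logconc}, all maximizers have finite support. The pushforward mechanisms of \cite[Section 3.1]{AG26} with $c\le1/2$ have nonatomic measures, so they are never exactly optimal in the Gaussian model.
\end{rem}

\section{Proofs}\label{s:proofs}

Multiplying $S$ by a constant multiplies every $J_k$ by the square of that constant. We shall often use this to normalize one of the $J_k$ to $1$ at a given privacy level.

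\subsection{Preliminary lemmas}

A \emph{codebook} of length $k$ is a vector $\bt\in\R^k$. We write $|\bt|$ for its Euclidean norm and set
\[
D(\bt):=\E S^2-\E\min_j(S-t_j)^2,\qquad G(\bt):=\lambda D(\bt)-|\bt|^2 .
\]
A partition is \emph{adapted} to $\bt$ if, for almost every $x\in A_j$, $t_j$ is an entry of $\bt$ closest to $s(x)$. There is always an adapted partition whose cells are preimages of intervals under $s$. The first lemma is the usual alternation between centroids and nearest neighbors in quantization.

\begin{lemma}\label{l:code}
We have $W_k=\max_{\R^k}G$. The partitions attaining $W_k$ are those adapted to a maximizing codebook $\bt$. For such a pair, the numbers $n_j:=1+\lambda P(A_j)$ satisfy
\begin{gather}
n_jt_j=\lambda m(A_j),\quad\text{equivalently}\quad t_j=\lambda\int_{A_j}(s-t_j)\,dP,\label{eq:stat}\\
\sum_jn_j=k+\lambda,\qquad\sum_jn_jt_j=0,\qquad\sum_jn_jt_j^2=W_k.\label{eq:mom}
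\end{gather}
Suppose that $k\ge2$ and $W_k>W_{k-1}$, as is the case when $J_k\ge J_{k-1}$. Then $n_j>1$ for all $j$, the entries of $\bt$ are distinct, and $S$ has no atom at the midpoint of two consecutive entries.
\end{lemma}

\begin{proof}
The function $G$ is continuous and $G(\bt)\le\lambda\E S^2-|\bt|^2$, so it attains its maximum. Consider
\begin{equation}\label{eq:H}
H(\bt,\cA):=\sum_j\big[2\lambda m(A_j)t_j-(1+\lambda P(A_j))t_j^2\big]
=\lambda\E S^2-\lambda\sum_j\int_{A_j}(s-t_j)^2dP-|\bt|^2 .
\end{equation}
Its maximum over $\cA$ is $G(\bt)$, attained exactly at the adapted partitions. Its maximum over $\bt$ is $\sum_ji(r_{A_j})$, attained exactly at \eqref{eq:stat}. This gives the first assertions, and \eqref{eq:mom} follows from $\E S=0$.

If $W_k>W_{k-1}$, no partition attaining $W_k$ has a null cell. A codebook with two equal entries has an adapted partition with an empty cell, so it is not maximizing. Finally, suppose that $S$ has an atom at the midpoint $b$ of two consecutive entries, one of which is $t_j$. The atom can be put in either cell, and \eqref{eq:stat} holds in both cases. Subtracting gives $(b-t_j)P(S=b)=0$, a contradiction.
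\end{proof}

The next lemma splits a measure into codebooks. It is a continuous counterpart of the decomposition of interval systems into partitions in \cite[Proposition 4.2]{SPR}.

\begin{lemma}\label{l:deal}
Let $\rho$ be a compactly supported measure on $\R$ of finite mass $\ell$, and let $0<h\le\ell$. Let $\tau:(0,\ell)\to\R$ be a nondecreasing map sending Lebesgue measure to $\rho$. For $v\in(0,h)$, let $\bt^v$ be the codebook with entries $\tau(v+jh)$, where $j\ge0$ and $v+jh<\ell$. Then, for every $y\in\R$ and every measure $0\le\nu\le\rho$ of mass $h$,
\[
\int(a-y)^2\nu(da)\ge\int_0^h\min_j(t^v_j-y)^2\,dv .
\]
Equality implies $\nu(I)=\min\{h,\rho(I)\}$ for every open or closed interval $I$ centered at $y$.
\end{lemma}

\begin{proof}
Let $I_R=(y-R,y+R)$. The set $\tau^{-1}(I_R)$ is an interval of length $\rho(I_R)$, so its reduction modulo $h$ has measure $\min\{h,\rho(I_R)\}$. Therefore
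\[
\operatorname{Leb}\{v\in(0,h):\min_j|t_j^v-y|<R\}=\min\{h,\rho(I_R)\}\ge\nu(I_R).
\]
Subtract both sides from $h$ and integrate against $2R\,dR$ to get the inequality. Equality forces $\nu(I_R)=\min\{h,\rho(I_R)\}$ for almost every $R$. Monotone limits extend this to all the stated intervals.
\end{proof}

Merge two codebooks $\bt,\bt'$ into one list $z_1\le z_2\le\cdots$, keeping multiplicities. Apply the lemma with $\rho=\sum_j\delta_{z_j}$ and $h=2$, taking for $\nu$ the sum of unit masses at an entry of $\bt$ closest to $y$ and at an entry of $\bt'$ closest to $y$. Averaging over $y=S$ gives
\begin{equation}\label{eq:deal}
G(z_1,z_3,\dots)+G(z_2,z_4,\dots)\ge G(\bt)+G(\bt').
\end{equation}
This yields the concavity in Point 1 below, which is an instance of a classical property of Monge path problems \cite{AST}.

\begin{lemma}\label{l:shape}
Let $k\ge2$.
\begin{enumerate}
\item The sequence $(W_l)_{l\ge1}$ is concave. If $J_{k+1}\le J_k$, then $J_l\le J_k$ for all $l>k$, and the same implication holds with strict inequalities. If $J_{k+1}=J_k$, then $J_k=\max_lJ_l$.
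\item If $J_{k+1}(\alpha)\le J_k(\alpha)$ for all $\alpha$, then $S$ takes at most $k$ values.
\item As a function of $\lambda>0$, $J_k$ is continuous. Its right and left derivatives are given by
\begin{equation}\label{eq:der}
\frac{kJ_k+|\bt|^2}{\lambda(k+\lambda)},
\end{equation}
where $\bt$ is a maximizing codebook of length $k$, of largest norm for the right derivative and of smallest norm for the left derivative.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Apply \eqref{eq:deal} to maximizing codebooks of lengths $l-1$ and $l+1$ to get $2W_l\ge W_{l-1}+W_{l+1}$. The other claims follow because $l\mapsto W_l-(l+\lambda)J_k$ is concave, vanishes at $l=k$, and has the sign of $J_l-J_k$.

2. By Point 1, $G(\bt)/(l+\lambda)\le J_k\le\sup_{\R^k}D$ for all $l\ge k$ and $\bt\in\R^l$. Letting $\lambda\to\infty$ gives $D(\bt)\le\sup_{\R^k}D$. Long codebooks bring $D(\bt)$ arbitrarily close to $\E S^2$, so $\inf_{\R^k}\E\min_j(S-t_j)^2=0$. Suppose that the support of $S$ contained $k+1$ points, at mutual distances greater than $4\varepsilon$. Every codebook of length $k$ would stay at distance at least $2\varepsilon$ from one of them, and the infimum would be positive.

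3. Locally in $\lambda$, $W_k$ is the maximum of the affine functions $\lambda D(\bt)-|\bt|^2$ over a fixed compact set of codebooks. Such a maximum is convex. By Danskin's theorem \cite{Dan}, its right and left derivatives are the largest and smallest slopes $D(\bt)$ among maximizing codebooks. For these, $D(\bt)=(W_k+|\bt|^2)/\lambda$. Differentiating $W_k/(k+\lambda)$ gives \eqref{eq:der}.
\end{proof}

\subsection{Proof of Proposition \ref{p:all}}

\begin{proof}
Since $J_k\le\lambda\E S^2/(k+\lambda)$, the maximum $J^*:=\max_kJ_k>0$ exists. Call a codebook of length $k$ \emph{efficient} if $G(\bt)=(k+\lambda)J^*$. All the conclusions of Lemma~\ref{l:code} apply to efficient codebooks. Step 1 proves Points 1 and 2. Step 2 shows that an entry of an efficient codebook determines its cell. Step 3 uses this to recover a maximizer from its public scores.

\medskip\noindent\textbf{Step 1.}
Let $q\in\mathcal Q_\alpha$ have positive information. Privacy gives $|\E[S\ind_{\{Z\in C\}}]|\le e^\alpha\E|S|\,\mathbb P(Z\in C)$ for all $C$, so we may take the public score $t$ bounded. Let $Q_x$ be the image of $q(x,\cdot)$ under $t$. There is a measure $\rho$ with
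\[
\rho\le Q_x\le e^\alpha\rho\qquad\text{for all }x .
\]
Indeed, one can take the infimum of the family $(Q_x)$ in the lattice of finite measures, because each $e^{-\alpha}Q_x$ is a lower bound for this family. When $q=q^{(\mu)}$, we take instead the image of $\mu$ under $t$.

Let $\ell=\rho(\R)$ and write $Q_x=\rho+\lambda\nu_x$. Then $0\le\nu_x\le\rho$, and $\nu_x$ has mass $h:=(1-\ell)/\lambda$. We have $h>0$, since otherwise $t(Z)$ would be independent of $X$ and $\E[t(Z)^2]=\E[St(Z)]=0$. Let $\tau$ and $\bt^v$ be as in Lemma~\ref{l:deal}, and let $k(v)$ be the length of $\bt^v$. Note that
\[
\int_0^h|\bt^v|^2dv=\int a^2\rho(da),\qquad \int_0^h(k(v)+\lambda)\,dv=\ell+\lambda h=1.
\]
Using $\E S=0$ and then Lemma~\ref{l:deal}, we obtain
\begin{align}
\cI(q\circ\cP)&=\E[2St(Z)-t(Z)^2]
=-\int a^2\rho(da)+\lambda\,\E\int\big[S^2-(a-S)^2\big]\nu_X(da)\nonumber\\
&\le\int_0^hG(\bt^v)\,dv\le J^*\int_0^h(k(v)+\lambda)\,dv=J^* .\label{eq:chain}
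\end{align}
Randomized response attains $J^*$, which proves Point 1. If $q$ is optimal, almost every $\bt^v$ is efficient. Its entries are then distinct and, if $q$ has finitely many outputs, they are values of $t$. This proves Point 2.

\medskip\noindent\textbf{Step 2.}
Let two efficient codebooks $\bt,\bt'$ share an entry $a$. We claim that the cells of $a$ in the two codebooks agree up to a null set.

Form $\bu$ from the entries of $\bt$ which are at most $a$ and the entries of $\bt'$ which exceed $a$. Form $\bu'$ in the same way with the roles exchanged. A point $y\le a$ is as close to $\bu$ as to $\bt$, a point $y\ge a$ is as close to $\bu$ as to $\bt'$, and the reverse holds for $\bu'$. Hence $G(\bu)+G(\bu')=G(\bt)+G(\bt')$. The total length is unchanged, so $\bu$ and $\bu'$ are efficient.

The cells of $a$ in $\bt$ and in $\bu$ have the same left endpoint. Their right endpoints $b,b'\in(a,\infty]$ are those of $\bt$ and $\bt'$. Subtracting the two equations \eqref{eq:stat} shows that $S$ has no mass between $b$ and $b'$. Comparing $\bt$ with $\bu'$ treats the left endpoints.

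\medskip\noindent\textbf{Step 3.}
Let $\mu$ be a maximizer, so that equality holds throughout \eqref{eq:chain}. Extend $\tau$ by $-\infty$ on $(-\infty,0]$ and by $+\infty$ on $[\ell,\infty)$. For $u\in(0,\ell)$ set
\[
A_u:=\{x:\ \tau(u-h)+\tau(u)<2s(x)\le\tau(u)+\tau(u+h)\}.
\]
For $u$ in a set $U$ of full measure, $A_u$ is the cell of $\tau(u)$ in the efficient codebook $\bt^v$, where $v=u$ modulo $h$. Let $I(a,y)$ and $\bar I(a,y)$ be the open and closed intervals with center $y$ and radius $|a-y|$. We claim that, for $u\in U$, $a=\tau(u)$ and almost every $x$,
\begin{equation}\label{eq:cells}
x\in A_u\ \Longrightarrow\ \rho\big(\bar I(a,s(x))\big)\le h,\qquad
x\notin A_u\ \Longrightarrow\ \rho\big(I(a,s(x))\big)\ge h .
\end{equation}
We treat $y=s(x)\ge a$; the other case is its mirror image. Put $u^-=\rho((-\infty,a))$ and $u^+=\rho((-\infty,a])$. Choose sequences $u_n^\pm\to u^\pm$ in $U\cap\tau^{-1}(\{a\})$, constant if $u^-=u^+$. By Step 2, all the cells $A_{u_n^\pm}$ agree with $A_u$ up to null sets, and $S$ has no atom at their endpoints. For almost every $x\in A_u$ we thus have $2y-a<\tau(u_n^-+h)$ for all $n$, whence
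\[
\rho([a,2y-a])\le u_n^-+h-u^-\longrightarrow h .
\]
For almost every $x\notin A_u$ with $y\ge a$, we have $2y-a>\tau(u_n^++h)$ for all $n$, whence
\[
\rho((a,2y-a))\ge u_n^++h-u^+\longrightarrow h .
\]
This proves \eqref{eq:cells}.

Now $\nu_x$ is the image under $t$ of the restriction of $\mu$ to $\{r:e_x(r)=e^\alpha\}$. For almost every $x$ the equality case of Lemma~\ref{l:deal} applies. So $\nu_x=\rho$ on every interval centered at $s(x)$ with $\rho$-mass at most $h$, and $\nu_x$ vanishes outside every such interval with $\rho$-mass at least $h$. These intervals are nested, so countably many of them suffice to conclude that, for $\mu\otimes P$-almost every $(r,x)$,
\begin{equation}\label{eq:labels}
\rho\big(\bar I(t(r),s(x))\big)\le h\ \Longrightarrow\ e_x(r)=e^\alpha,\qquad
\rho\big(I(t(r),s(x))\big)\ge h\ \Longrightarrow\ e_x(r)=1 .
\end{equation}
Couple $\mu$ with Lebesgue measure on $(0,\ell)$ so that $t(r)=\tau(u)$ almost everywhere. To do so, given $r$, draw $u$ uniformly from the interval $[u^-,u^+]$ associated with $a=t(r)$. By \eqref{eq:cells}, \eqref{eq:labels} and Fubini's theorem, $r=r_{A_u}$ for almost every pair $(r,u)$. Hence
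\[
\mu=\int_0^\ell\delta_{r_{A_u}}\,du=\int_0^h\mu_{\cA^v}\,(k(v)+\lambda)\,dv,\qquad \cA^v:=(A_v,A_{v+h},\dots),
\]
and almost every $\cA^v$ is optimal. Conversely, mixtures of maximizers are maximizers, since the information in \eqref{eq:i} is linear in $\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:once}}

\begin{proof}
Step 1 shows that $J_3<J_2$ when $\alpha\le\log2$. Step 2 proves an inequality for codebooks of length three. In Step 3 we deduce from it that $J_3-J_2$ can only cross zero upwards. Step 4 concludes, and Step 5 shows that all critical levels occur. Write $M:=2+\lambda$.

\medskip\noindent\textbf{Step 1.}
Suppose that $J_3\ge J_2$, and normalize $J_3=1$. For any maximizing codebook $\bt\in\R^3$, Lemma~\ref{l:code} gives
\begin{equation}\label{eq:three}
n_j>1,\qquad\sum_jn_j=\sum_jn_jt_j^2=M+1,\qquad\sum_jn_jt_j=0 .
\end{equation}
The binary partition $(A_j,A_j^c)$ has information $n_jt_j^2/(M-n_j)$, which is at most $J_2\le1$. Thus
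\begin{equation}\label{eq:w}
n_j(1+t_j^2)\le M,\qquad j=1,2,3 .
\end{equation}
The vectors $\xi=(\sqrt{n_j})_j$ and $\eta=(\sqrt{n_j}\,t_j)_j$ are orthogonal, with squared norm $M+1$. Let $\zeta\in\R^3$ be orthogonal to both and have the same norm. The matrix with columns $\xi,\eta,\zeta$ is a multiple of an orthogonal matrix, so its rows also have squared norm $M+1$. By \eqref{eq:w}, $\zeta_j^2\ge1$, and so $|\xi_j\zeta_j|>1$ for each $j$.

Since $\sum_j\xi_j\zeta_j=0$, one of the numbers $|\xi_j\zeta_j|$ is the sum of the other two and therefore exceeds $2$. On the other hand, all coordinates of $\xi$ and $\zeta$ have modulus at least $1$, so $\xi_j^2,\zeta_j^2\le M-1$. Hence $M>3$, that is, $\alpha>\log2$.

\medskip\noindent\textbf{Step 2.}
In the setting of Step 1, let $a:=\max_j|t_j|$. By \eqref{eq:three}, $a\ge1$. We prove that
\begin{equation}\label{eq:key}
\frac{3+|\bt|^2}{M+1}>\frac{(a+a^{-1})^2}{M}.
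\end{equation}
Relabel so that $|t_1|=a$, and put $\sigma=t_2^2+t_3^2$. Then \eqref{eq:key} is equivalent to
\begin{equation}\label{eq:key2}
M(1+\sigma-a^{-2})>2+a^2+a^{-2}.
\end{equation}
From \eqref{eq:w} and $n_1>1$ we get $M>1+a^2$ and $M-n_1\ge Ma^2/(1+a^2)$. From \eqref{eq:three} we get $n_2,n_3<M-n_1$, and therefore
\[
\sigma\ge\frac{M+1-n_1a^2}{M-n_1}=a^2+\frac{M+1-Ma^2}{M-n_1}.
\]
If $Ma^2\ge M+1$, the lower bound on $M-n_1$ gives $\sigma\ge a^{-2}+(1+a^{-2})/M$. The left side of \eqref{eq:key2} is then at least $M+1+a^{-2}$, which exceeds $2+a^2+a^{-2}$.

If $Ma^2<M+1$, the bound $M-n_1\le M$ gives $\sigma\ge1+1/M$. Since $M>3$ and $M>a^2-1\ge0$, the left side of \eqref{eq:key2} is then at least
\[
M+1+M(1-a^{-2})>4+(a^2-1)(1-a^{-2})=2+a^2+a^{-2}.
\]

\medskip\noindent\textbf{Step 3.}
Let $\lambda$ be a zero of $J_3-J_2$, and normalize $J_2=J_3=1$ there. Let $\bu\in\R^2$ be a maximizing codebook. By \eqref{eq:mom}, its entries carry a probability law with mean $0$ and variance $1$, so $u_1u_2=-1$. Hence $2+|\bu|^2=(c+c^{-1})^2$, where $c=\|\bu\|_\infty\ge1$. This expression increases with $c$. By \eqref{eq:key}, maximizing codebooks $\bu\in\R^2$ and $\bt\in\R^3$ therefore satisfy
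\begin{equation}\label{eq:compare}
\|\bu\|_\infty\le\|\bt\|_\infty\quad\Longrightarrow\quad\frac{3+|\bt|^2}{3+\lambda}>\frac{2+|\bu|^2}{2+\lambda}.
\end{equation}
Take any such $\bu$ and $\bt$, and merge them into $z_1\le\dots\le z_5$. By \eqref{eq:deal}, $\tilde\bt=(z_1,z_3,z_5)$ and $\tilde\bu=(z_2,z_4)$ are again maximizing. Clearly $\|\bu\|_\infty\le\|\tilde\bt\|_\infty$. We also have $\|\tilde\bu\|_\infty\le\|\bt\|_\infty$. Indeed, if $z_2<-\|\bt\|_\infty$ or $z_4>\|\bt\|_\infty$, the two entries of $\bu$ would have the same sign.

Choose $\bu$ of largest norm and apply \eqref{eq:compare} to $(\bu,\tilde\bt)$. By \eqref{eq:der}, the right derivative of $J_3-J_2$ is positive. Choose $\bt$ of smallest norm and apply \eqref{eq:compare} to $(\tilde\bu,\bt)$. The left derivative is then positive too.

Thus the continuous function $J_3-J_2$ is negative just before each of its zeros and positive just after. Its zeros are isolated, and two consecutive zeros would give it both signs on the interval between them. So it has at most one zero.

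\medskip\noindent\textbf{Step 4.}
Let $\alpha_*$ be the privacy level of this zero, or $\infty$ if there is none. By Steps 1 and 3, $\alpha_*>\log2$ and $J_3-J_2$ has the sign of $\alpha-\alpha_*$. If $\alpha_*=\infty$, then $S$ takes two values by Lemma~\ref{l:shape}(2). Conversely, if $S$ takes two values, then $W_3=W_2$ by Lemma~\ref{l:code}, so $\alpha_*=\infty$.

For $\alpha<\alpha_*$, Lemma~\ref{l:shape}(1) gives $J_k<J_2$ for all $k\ge3$. By Proposition~\ref{p:all}, \eqref{eq:closed} holds and every maximizer is a mixture of measures $\mu_\cA$ with two cells. It is therefore symmetric.

For $\alpha=\alpha_*$, the same results give $J_2=J_3=\Jmax$. Optimal partitions with two and three cells provide a symmetric and an asymmetric maximizer.

For $\alpha>\alpha_*$, every symmetric normalized $\mu$ satisfies
\[
\int i\,d\mu=\frac12\int(i+i\circ T)\,d\mu\le\frac{W_2}2\,\mu(\cE)=J_2<J_3,
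\]
so it is not a maximizer.

\medskip\noindent\textbf{Step 5.}
For $0<\varepsilon<1/2$, let $S$ take the values $-1,0,1$ with probabilities $\varepsilon,1-2\varepsilon,\varepsilon$. By Lemma~\ref{l:code},
\[
J_2=\frac{\lambda^2\varepsilon^2}{(1+\lambda\varepsilon)(1+\lambda-\lambda\varepsilon)},\qquad
W_3=\max\Big\{W_2,\ \frac{2\lambda^2\varepsilon^2}{1+\lambda\varepsilon}\Big\}.
\]
Hence $J_2=J_3$ exactly when $\lambda=1/(1-2\varepsilon)$. This value ranges over $(1,\infty)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:size}}

\begin{proof}
Both parts rest on one change of variables. Given $n_j>1$ and $t_j\in\R$, put
\[
\beta_j:=\arctan t_j,\qquad w_j:=n_j(1+t_j^2),\qquad\text{so that}\quad n_j=w_j\cos^2\beta_j .
\]
For $j\ne l$ we have $n_jn_l(t_j-t_l)^2=w_jw_l\sin^2(\beta_j-\beta_l)$. It follows that
\begin{align}
\Delta_{jl}&:=\min_{u\in\R}\big[n_j(t_j-u)^2+n_l(t_l-u)^2-(1+u^2)\big]\nonumber\\
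&=n_jt_j^2+n_lt_l^2-\frac{(n_jt_j+n_lt_l)^2}{n_j+n_l-1}-1\label{eq:merge1}\\
&=\frac{(w_j-1)(w_l-1)-w_jw_l\cos^2(\beta_j-\beta_l)}{n_j+n_l-1}.\label{eq:merge2}
\end{align}
In Step 1, optimality forces $\Delta_{jl}\ge0$, which keeps the angles apart on the circle $\R/\pi\mathbb Z$. In Steps 2 and 3 we build a model from angles which are almost equally spaced.

\medskip\noindent\textbf{Step 1.}
Suppose that $k\ge3$ and $J_k\ge J_{k-1}$. We show that $\lambda>L_k$, which proves Point 1. Normalize $J_k=1$, so that $W_{k-1}\le W_k-1$. Take a maximizing codebook $t_1<\dots<t_k$ and an adapted partition. By \eqref{eq:mom}, $\sum_jw_j=2(k+\lambda)$.

By \eqref{eq:stat} and \eqref{eq:merge1}, replacing two cells $A_j,A_l$ by their union lowers the sum defining $W_k$ by $\Delta_{jl}+1$. Hence $\Delta_{jl}\ge0$. Then \eqref{eq:merge2} and the inequalities between the geometric, arithmetic and harmonic means give
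\[
|\cos(\beta_j-\beta_l)|\le\sqrt{\Big(1-\frac1{w_j}\Big)\Big(1-\frac1{w_l}\Big)}\le1-\frac2{w_j+w_l},
\]
where the second inequality is strict unless $w_j=w_l$. Consider the gaps $\delta_j=\beta_{j+1}-\beta_j$ for $j<k$ and $\delta_k=\pi+\beta_1-\beta_k$. They are positive and sum to $\pi$. With $w_{k+1}:=w_1$, the last display yields
\[
\frac{w_j+w_{j+1}}2\ge\frac1{1-\cos\delta_j}=\frac1{2\sin^2(\delta_j/2)} .
\]
The right side is strictly convex in $\delta_j\in(0,\pi)$. Summing over $j$ and using Jensen's inequality, we find
\[
2(k+\lambda)\ge\frac k{2\sin^2(\pi/2k)},
\]
that is, $\lambda\ge L_k$.

Equality would force $\delta_j=\pi/k$ and $w_j=1/(2\sin^2(\pi/2k))$ for all $j$. Since $\delta_k=(\pi/2+\beta_1)+(\pi/2-\beta_k)$, one of $\cos\beta_1,\cos\beta_k$ would be at most $\sin(\pi/2k)$. The corresponding $n_j$ would be at most $1/2$, which is impossible. So $\lambda>L_k$.

\medskip\noindent\textbf{Step 2.}
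Let $N=N(\alpha)$ and $k=N-1$. Point 2 is trivial if $k=2$, so assume $k\ge3$. Put $\delta=\pi/N$ and $w=2(N+\lambda)/N>2$. The inequality $\lambda>L_N$ reads $w>1/(1-\cos\delta)$. Hence
\begin{equation}\label{eq:wbig}
\cos\delta<1-\frac1w,\qquad w\sin^2\delta>1+\cos\delta>\frac32 .
\end{equation}
Define $\gamma\in(0,\delta)$ by $(\frac32w-1)\sin^2\gamma=w\sin^2\delta-\frac12$, and set
\[
w_1=w_k=\tfrac32w-1,\qquad\beta_k=-\beta_1=\tfrac\pi2-\gamma,\qquad
w_j=w,\quad\beta_j=-\tfrac\pi2+j\delta\quad(1<j<k).
\]
Let $t_j=\tan\beta_j$ and $n_j=w_j\cos^2\beta_j$. Thus $n_j=w\sin^2(j\delta)$ for $1<j<k$, and $n_1=n_k=w\sin^2\delta-\frac12$. We have $w_j\ge w$, and $n_j>1$ by \eqref{eq:wbig}. Since $\sum_{j=1}^{N-1}\sin^2(j\delta)=N/2$,
\[
\sum_jn_j=\frac{Nw}2-1=k+\lambda,\qquad\sum_jw_j=Nw-2=2(k+\lambda).
\]
So $\sum_jn_jt_j^2=k+\lambda$. By symmetry, $\sum_jn_jt_j=0$.

Split $(0,1)$ into intervals $A_j$ of lengths $(n_j-1)/\lambda$, and let $s=n_jt_j/(n_j-1)$ on $A_j$. This step function is centered, so it is the score of a model. It satisfies $1+\lambda P(A_j)=n_j$ and $\lambda m(A_j)=n_jt_j$. Therefore $J_k\ge1$.

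\medskip\noindent\textbf{Step 3.}
We show that $J_{k'}<1$ for all $k'<k$ in this model. First, $\Delta_{jl}>0$ for every pair. If $\{j,l\}\ne\{1,k\}$, then $\delta\le|\beta_j-\beta_l|\le\pi-\delta$, and the claim follows from \eqref{eq:merge2} and \eqref{eq:wbig}. For the remaining pair, \eqref{eq:merge1} gives $\Delta_{1k}=2(w_1-n_1)-1\ge w-2>0$.

For $u\in\R$ set
\[
g_j(u):=\frac{n_j(t_j-u)^2}{1+u^2}=w_j\sin^2(\beta_j-\arctan u).
\]
We have just shown that $g_j(u)+g_l(u)>1$ for $j\ne l$. If $g_j(u)<1$, then $\arctan u$ lies within $\arcsin(w_j^{-1/2})$ of $\beta_j+\pi\mathbb Z$. This radius is less than $\pi/2-|\beta_j|$ because $n_j>1$, and less than $\delta$ by \eqref{eq:wbig}. So $|\arctan u-\beta_j|<\delta$. The $\beta_j$ are at least $\delta$ apart, so this happens for at most two indices $j$. Treating the two smallest terms together, we obtain
\begin{equation}\label{eq:block}
\sum_{j\in B}g_j(u)>|B|-1\qquad\text{for all }u\in\R\text{ and all }B\subset\{1,\dots,k\}\text{ with }|B|\ge2 .
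\end{equation}
By Lemma~\ref{l:code}, $W_{k'}$ is attained by a partition whose cells are unions of the $A_j$. Index these cells by $k'$ blocks $B\subset\{1,\dots,k\}$, possibly empty, and let $u_B$ be the entries of the corresponding codebook. Use \eqref{eq:H}, together with $\sum_jn_jt_j^2=k+\lambda$ and $\sum_B(|B|-1)=k-k'$. This gives
\[
W_{k'}-(k'+\lambda)=\sum_B(1+u_B^2)\Big(|B|-1-\sum_{j\in B}g_j(u_B)\Big).
\]
Blocks with $|B|\le1$ contribute at most $0$. There is at least one larger block, and each larger block contributes a negative amount by \eqref{eq:block}. Thus $J_{k'}<1\le J_k$, and Proposition~\ref{p:all}(2) gives Point 2.

Finally, $L_k=k^3/\pi^2+O(k)$, so $N(\alpha)=(\pi^2e^\alpha)^{1/3}+O(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{p:reentry}}

\begin{proof}
Let $S$ take each of the values $\pm4/3$ with probability $1/2-\varepsilon$, and each of the values $\pm1/\varepsilon$ with probability $\varepsilon$. Number the atoms $1,\dots,4$ in increasing order. By Lemma~\ref{l:code}, $W_k$ is a maximum over groupings of the atoms into at most $k$ consecutive blocks. In particular $J_k<J_4$ for $k>4$. As $\varepsilon\to0$, the quantity $\lambda^{-2}\sum_ji(r_{A_j})$ has the following limits for the nontrivial groupings, up to reflection:
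\[
\begin{array}{ccccc}
1\,|\,234&12\,|\,34&1\,|\,2\,|\,34&1\,|\,23\,|\,4&1\,|\,2\,|\,3\,|\,4\\[4pt]
1+\dfrac1{1+\lambda}\quad&\dfrac{100}{9(2+\lambda)}\quad&1+\dfrac{58}{9(2+\lambda)}\quad&2\quad&2+\dfrac{16}{9(2+\lambda)}
\end{array}
\]
So $\lambda^{-2}(J_2,J_3,J_4)$ tends to $(\frac{100}{441},\frac14,\frac{142}{567})$ for $\lambda=5$, and to $(\frac{100}{729},\frac15,\frac{178}{891})$ for $\lambda=7$. The strictly largest coordinate is the third in the first case and the second in the other. The claim follows from Proposition~\ref{p:all}(2) for small $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:logconc}}

\begin{proof}
Step 1 proves uniqueness for \eqref{eq:system}. Such uniqueness is known for noiseless quantizers \cite{Tru} and, under the same shape condition as ours, for noisy-channel quantizers with random index assignment \cite{Dum}. We include a short argument for completeness. Step 2 shows that $J_{k+1}-J_k$ crosses zero only upwards, and Step 3 orders the crossings. We use the following consequence of log-concavity:
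\begin{equation}\label{eq:pf}
(y-a)\big[f(y+\eta)f(a)-f(y)f(a+\eta)\big]\le0\qquad(a,y\in\R,\ \eta\ge0).
\end{equation}

\medskip\noindent\textbf{Step 1.}
Let $(-c,c)$ be the interior of the support of $f$. The entries of a solution of \eqref{eq:system} have the form $\lambda m(A)/(1+\lambda P(A))$, so they lie in $(-c,c)$. Suppose that $\bt$ and $\bt'$ are two solutions and that $\eta:=\max_l(t_l'-t_l)>0$, the maximum being attained at $j$. Then $b'_{j-1}\le b_{j-1}+\eta<t_j'<b_j'\le b_j+\eta$. By the sign of the integrand, and then by \eqref{eq:pf},
\[
t_j'\le\lambda\int_{b_{j-1}+\eta}^{b_j+\eta}(y-t_j')f(y)\,dy
=\lambda\int_{b_{j-1}}^{b_j}(y-t_j)f(y+\eta)\,dy\le\frac{f(t_j')}{f(t_j)}\,t_j .
\]
But $y/f(y)$ is strictly increasing on $(-c,c)$, because $f$ is nonincreasing in $|y|$. This contradiction proves uniqueness. Reflecting a solution gives a solution, so $t_j=-t_{k+1-j}$. By Lemma~\ref{l:code}, whenever $W_k>W_{k-1}$, the maximizing codebook of length $k$ is unique up to order and equals this solution.

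\medskip\noindent\textbf{Step 2.}
Let $k\ge3$ and suppose that $J_k=J_{k+1}$ at some $\lambda$. Normalize the common value to $1$. By Lemma~\ref{l:shape}(1), it equals $\max_lJ_l$. So the maximizing codebooks $\bt\in\R^k$ and $\bt'\in\R^{k+1}$ are unique up to order, and $\lambda>L_{k+1}$ by Theorem~\ref{thm:size}. Partitioning by the sign of $S$ gives $1\ge J_2\ge(\lambda\E|S|)^2/(2+\lambda)^2$, so $\E|S|\le1+2/\lambda$.

We claim that $|\bt|^2<\lambda$. If $t_j>0$, then $b_{j-1}\ge0$ by symmetry. By \eqref{eq:pf}, for $b\in[0,c)$ the law of $S-b$ given $S>b$ is smaller than the law of $S$ given $S>0$ in the likelihood ratio order. Hence
\[
\E[S\mid X\in A_j]\le\E[S\mid S>b_{j-1}]\le b_{j-1}+\E|S|,
\]
and \eqref{eq:stat} yields
\begin{equation}\label{eq:mrl}
t_j\le(n_j-1)\big(\E|S|-(t_j-b_{j-1})\big).
\end{equation}
By symmetry, $|t_j|\le(n_j-1)\E|S|$ for all $j$. Suppose now that $|\bt|^2\ge\lambda$. Then \eqref{eq:mom} gives $\sum_j(n_j-1)t_j^2\le k$.

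If $k\ge4$, we have $\lambda>L_{k+1}>2k\ge8$. H\"older's inequality then leads to the contradiction
\[
2\sqrt2\,k<\frac{|\bt|^3}{\sqrt k}\le\sum_j|t_j|^3\le k\,\E|S|<\frac54k .
\]
If $k=3$, then $\bt=(-a,0,a)$ with $a^2\ge\lambda/2>\sqrt2$. From \eqref{eq:mrl} we get $2a^3\le3(\E|S|-a/2)$, so $2a^3+\frac32a<3+3/\sqrt2<5.13$. However, $a>2^{1/4}$ gives $2a^3+\frac32a>5.14$. The claim is proved.

By \eqref{eq:deal} and uniqueness, the two codebooks interlace: $t'_j\le t_j\le t'_{j+1}$. Matching each negative $t_j$ with $t_j'$, and each other $t_j$ with $t'_{j+1}$, shows that $|\bt'|\ge|\bt|$. Together with the claim, this gives
\[
\frac{k+1+|\bt'|^2}{k+1+\lambda}\ge\frac{k+1+|\bt|^2}{k+1+\lambda}>\frac{k+|\bt|^2}{k+\lambda}.
\]
By \eqref{eq:der}, $J_{k+1}-J_k$ has a positive derivative at each of its zeros.

\medskip\noindent\textbf{Step 3.}
For $k\ge3$, the function $J_{k+1}-J_k$ is negative when $\lambda\le L_{k+1}$, and it is positive somewhere by Lemma~\ref{l:shape}(2). By Step 2 it vanishes at exactly one level $\alpha_k$ and has the sign of $\alpha-\alpha_k$. Theorem~\ref{thm:once} gives the same for $k=2$. Since $e^{\alpha_k}-1>L_{k+1}$, we have $\alpha_k\to\infty$.

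Let $k\ge3$. At $\alpha_k$ we have $J_k=\max_lJ_l\ge J_{k-1}$, so $\alpha_{k-1}\le\alpha_k$. If equality held, then $J_{k-1}=J_k=J_{k+1}$ at that level. Applying \eqref{eq:deal} to maximizing codebooks of lengths $k-1$ and $k+1$ would produce two maximizing codebooks of length $k$, which coincide by Step 1. The merged list would then have only $k$ distinct values, although the longer codebook alone has $k+1$. So $\alpha_{k-1}<\alpha_k$.

It follows that $\max_lJ_l$ is attained only at $k$ when $\alpha_{k-1}<\alpha<\alpha_k$, and only at $k$ and $k+1$ when $\alpha=\alpha_k$. Step 1 and Proposition~\ref{p:all}(3) complete the proof.
\end{proof}

\subsection{Proof of Corollary \ref{c:gauss}}

\begin{proof}
Here $S$ is standard Gaussian. By Step 1 of the previous proof, $W_2$ is attained by the sign partition. If $W_3>W_2$, then $W_3$ is attained with symmetric thresholds $\pm b$. If $W_3=W_2$, it is attained with $b=0$. Therefore
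\[
J_2=\frac{2\lambda^2}{\pi(2+\lambda)^2},\qquad
J_3=\frac{2\lambda^2}{3+\lambda}\,\max_{b\ge0}\frac{\varphi(b)^2}{1+\lambda\bar\Phi(b)},
\]
and \eqref{eq:gauss} follows from Theorem~\ref{thm:once}. To locate $\alpha_*$ we use the point $\bar b=0.363$, at which
\[
0.37350<\varphi(\bar b)<0.37351,\qquad0.35830<\bar\Phi(\bar b)<0.35831 .
\]
For $\lambda=6.45$,
\[
\pi\varphi(\bar b)^2(2+\lambda)^2>31.292>31.290>(3+\lambda)(1+\lambda\bar\Phi(\bar b)),
\]
so $J_3>J_2$.

Now let $\lambda=6.4$. The derivative of $\varphi(b)^2/(1+\lambda\bar\Phi(b))$ has the sign of
\[
\chi(b):=\lambda\varphi(b)-2b(1+\lambda\bar\Phi(b)).
\]
A positive zero $b$ of $\chi$ gives the solution $(-2b,0,2b)$ of \eqref{eq:system}, so there is at most one. We have $\chi(0)>0$ and $\chi(\bar b)<2.3905-2.3908<0$. The maximum is thus attained at a zero $b<\bar b$, where $J_3=4\lambda b\varphi(b)/(3+\lambda)$. As $b\varphi(b)$ increases on $[0,1]$,
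\[
\frac{J_3}{J_2}<\frac{2\pi\bar b\,\varphi(\bar b)(2+\lambda)^2}{\lambda(3+\lambda)}<\frac{60.12}{60.16}<1 .
\]
Hence $2.001<\log7.4<\alpha_*<\log7.45<2.009$.
\end{proof}

\end{document}
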